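# Bands and Convex Hulls: A Short Proof of the Platelet Approximation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The platelet approximation theorem of Willett and Nowak concerns images made of two Hölder-β surfaces separated by a Hölder-α boundary, with α, β ∈ (1,2]. This paper gives a short, self-contained proof that m platelets with J scales and resolution δ achieve squared error $O(m^{-\min(\alpha,\beta)}+\delta)$ for $2\le m\le 2^J$. Wedges are obtained as convex hulls, so no endpoints have to be rounded, and one area estimate controls both the number of terms and the error. All constants are explicit. The coefficient of δ is at most 1, as originally stated, when the jump between the surfaces and the slope of the boundary are at most 1. A counterexample shows that the coefficient 1 is incorrect in general, even for images with values in [0,1], and that the coefficient obtained here is sharp up to an absolute factor on a family of images.

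**Keywords:** platelets, wedgelets, nonlinear approximation, recursive partitions

## 1 Approximation of Images with Edges

Many images vary smoothly except along curves. A penalized likelihood estimator of such an image balances approximation error against the number of fitted parameters, so it matters how quickly the error falls as terms are added. Willett and Nowak [1] studied this question for *platelets*, which are affine functions supported on dyadic squares or on wedges cut from them. Their main theorem gives the rate $m^{-\min(\alpha,\beta)}$, plus a term proportional to the spacing δ of the points at which a cut may end.

### 1.1 Wedgelet and Platelet Methods

Donoho [2] introduced wedge partitions and treated images that are constant on each side of the boundary. The proof in [1] takes two facts from that work: a count of the squares in a partition adapted to the boundary, and a bound on the cost of quantizing the cuts. It interpolates the boundary by chords, moves their endpoints to permitted positions, and refines the partition. It then adds up separate error estimates for the smooth squares and for three regions within each boundary square. Together with the facts it imports, this is the simplest earlier proof known to me.

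Statistical consequences of platelet approximation are developed in [3, 4], and wedgelet methods are surveyed in [5]. Related rates are known for surflets [6] and for anisotropic triangulations [7], which use different dictionaries.

### 1.2 Contribution

The proof given here uses no result from [1] or [2]. It makes two simplifications.

First, the convex hull of the permitted endpoints lying in a half-plane is already a permitted wedge. Convexity shows that this wedge misses only a thin strip of the half-plane within the square. There is no need to locate or round the endpoints of a cut, to determine which sides it crosses, or to join cuts in neighboring squares.

Second, all points assigned to the wrong surface lie in a single band around the boundary. The error analysis therefore reduces to one pointwise inequality on the whole image, with no summation over squares. The same bound on the area of a band also counts the terms.

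Several ingredients are borrowed. Refinement along the boundary is from [2]. The two-scale partition and the Taylor fits to the surfaces are from [1], and Taylor approximation of the boundary is used for surflets [6]. Counting squares through the area of a neighborhood is standard in box counting [8], and convex hulls of lattice points are familiar from integer programming [9]. I have not seen the hull used to construct wedgelets.

The result covers every image and every choice of m, J and δ allowed in [1]. Its constants differ from the printed ones, because the printed inequality is false without a further restriction. The counterexample showing this plays no part in the proof of the approximation theorem.

Section 2 gives the definitions and states the results, and Section 3 concludes. Appendix A contains the complete proof of the approximation theorem. Appendix B contains the counterexample.

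## 2 Wedge Partitions and Approximation Bounds

### 2.1 Partitions and Platelets

Fix an integer $J>1$ and a power of two $\delta\le 2^{-J}$. A *recursive partition* is obtained from $[0,1]^2$ by repeatedly splitting squares into four equal squares, with no sidelength below $2^{-J}$. Squares are taken to be closed, and overlaps of area zero are ignored.

The *vertices* of a square $S$ are the points of $\delta\mathbb Z^2$ on its perimeter. They include its four corners. Each terminal square may be left whole or cut into two *wedges* along a segment joining two of its vertices. Call the resulting squares and wedges *cells*.

An *m-term, J-scale, resolution δ platelet approximation* is a function that is affine on each cell of such a partition with at most m cells. As in [1], a square that has been cut counts as two terms.

### 2.2 The Image Class

Let $\alpha,\beta\in(1,2]$. The images are the functions on $[0,1]^2$ of the form

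$$f(x,y)=f_1(x,y)\,I_{\{y\ge H(x)\}}+f_2(x,y)\,I_{\{y<H(x)\}}, \tag{1}$$

where $H:[0,1]\to\mathbb R$ and $f_1,f_2:[0,1]^2\to\mathbb R$ are continuously differentiable and satisfy

$$|H'(x)-H'(x_0)|\le C_\alpha|x-x_0|^{\alpha-1},\qquad |f_i(z)-p_{i,z_0}(z)|\le C_\beta|z-z_0|^\beta \tag{2}$$

throughout their domains. Here $p_{i,z_0}$ is the first-order Taylor polynomial of $f_i$ at $z_0$. Write

$$D=\max|f_1-f_2|,\qquad \Lambda=\max\{1,\ \max|H'|\},\qquad A=\min\{\Lambda,\ 1+C_\alpha\}.$$

These quantities are finite for every image in the class, and $A\ge1$.

### 2.3 Approximation Theory

The geometry is contained in two lemmas. They and the theorem that follows are proved in Appendix A.

**Lemma 1 (Band).** *For $a\in\mathbb R$ and $t>0$, the set $\{(x,y)\in[0,1]^2:\ a\le y-H(x)\le a+\Lambda t\}$ has area at most $At$.*

**Lemma 2 (Hull).** *Let $S$ be a square of a recursive partition, and let $\ell$ be an affine function whose two partial derivatives are at most $\Lambda$ in absolute value. Let $W$ be the convex hull of the vertices of $S$ at which $\ell\ge0$. Then $W$ is a wedge, all of $S$, or a set of area zero, and*

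$$S\cap\{\ell\ge\Lambda\delta\}\ \subseteq\ W\ \subseteq\ \{\ell\ge0\}.$$

**Theorem 1.** *Let $f$ satisfy (1) and (2) with $\alpha,\beta\in(1,2]$, and let $2\le m\le2^J$. There is an m-term, J-scale, resolution δ platelet approximation $g$ such that*

$$\|f-g\|_2^2\le K\,m^{-\min(\alpha,\beta)}+AD^2\delta, \tag{3}$$

*where*

$$K=(104A)^2\left[C_\beta^2+2DC_\beta(C_\alpha+A)+D^2C_\alpha\right].$$

Since $A\le1+C_\alpha$, both constants in (3) are bounded in terms of $C_\alpha$, $C_\beta$ and $D$ alone. The proof in [1] also uses a Lipschitz constant of $H$, which is not needed for such a bound here.

### 2.4 The Resolution Term

The bound printed in [1, Theorem 1] is

$$K_{\alpha,\beta}\,m^{-\min(\alpha,\beta)}+\delta, \tag{4}$$

with $K_{\alpha,\beta}$ depending on $C_\alpha$ and $C_\beta$. The argument there first obtains an unspecified multiple of δ, and then reduces the coefficient to 1 by an appeal to [2].

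Theorem 1 gives exactly (4) whenever $AD^2\le1$, for instance when the surfaces take values in $[0,1]$ and $|H'|\le1$. It also gives (4) for every boundary in the class when $D\le1$ and $\delta\le m^{-\min(\alpha,\beta)}$, since the last term of (3) can then be absorbed into the first. The next theorem, proved in Appendix B, shows that (4) cannot hold in general.

**Theorem 2.** *Let $q\ge4$ be a power of two and let $D>0$. There is an image (1) with $f_1=D$, $f_2=0$ and $0\le H\le1$, satisfying (2) for all $\alpha,\beta\in(1,2]$ with $C_\alpha=4q^2$ and any $C_\beta\ge 0$, for which $A=q$ and the following hold.*

*(a) Every two-term platelet approximation has squared error at least $D^2/256$, whatever its resolution.*

*(b) If $mq\delta\le1/4$, every m-term, resolution δ platelet approximation has squared error at least $AD^2\delta/1152$.*

Part (a), with $\delta\to0$, shows that $K$ must depend on $D$. In part (b), take $\delta=2^{-J}$ and $m=2^J/(4q)$, and let $J\to\infty$. Then $m^{-\min(\alpha,\beta)}=o(\delta)$, so any valid coefficient of δ for this image is at least $AD^2/1152$. For $D=1$ and $q=2048$ this equals $16/9$. Thus (4) fails for an image with values in $\{0,1\}$, however large $K_{\alpha,\beta}$ is.

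## 3 Conclusions

The platelet rate follows from Taylor approximation, the area of a band, and a convex hull in each boundary square. The argument also identifies the cost of finite resolution: the band is thickened by $\Lambda\delta$, which adds at most $A\delta$ to its area and produces the term $AD^2\delta$. Theorem 2 shows that a cost of this order can be unavoidable. The numerical constants have not been optimized.

## A Proof of the Upper Bound

**Proof of Lemma 1** Vertical slices of the set have length at most $\Lambda t$, which settles the case $A=\Lambda$. Otherwise $\Lambda>1+C_\alpha$. By (2), $H'$ varies by at most $C_\alpha$, so $|H'|\ge\Lambda-C_\alpha>1$ everywhere. Horizontal slices then have length at most $\Lambda t/(\Lambda-C_\alpha)\le(1+C_\alpha)t=At$. ■

**Proof of Lemma 2** The vertices lying in a half-plane are consecutive around the perimeter of $S$. Because the corners are vertices, their hull is bounded by an arc of the perimeter and the segment joining the first and last of them. So $W$ is a wedge, unless it is all of $S$ or has area zero.

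The second inclusion holds by convexity. For the first, note that $S\cap\{\ell\ge\Lambda\delta\}$ is the convex hull of its points on the perimeter of $S$. Each such point lies between two adjacent vertices. Both are within δ of it in a coordinate direction, so $\ell\ge0$ at both, and the point belongs to $W$. ■

**Proof of Theorem 1**

*The partition.* Let $k\ge0$ be the largest integer with $2+26A(4^k-1)\le m$, and put $h=4^{-k}$. Then $4^k\le m\le104A\cdot4^k$, so

$$\delta\le2^{-J}\le h\le104A/m. \tag{5}$$

Starting from $[0,1]^2$, split a square if its side exceeds $\sqrt h$, or if its side exceeds $h$ and it meets the graph of $H$. All terminal squares have side between $h$ and $\sqrt h$, and those meeting the graph have side $h$.

A square of side $s$ that meets the graph lies in the band $|y-H(x)|\le2\Lambda s$. By Lemma 1 this band has area at most $4As$, so there are at most $4A/s$ such dyadic squares. The number of splits is therefore at most

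$$\sum_{j=0}^{k-1}4^j+\sum_{j=0}^{2k-1}4A\,2^j=\left(\tfrac13+4A\right)(4^k-1).$$

Each split adds three terminal squares. Even if every terminal square is cut, there are at most $2+26A(4^k-1)\le m$ cells.

*The approximation.* Suppose a terminal square $S$ meets the graph. Let $T$ be the tangent to $H$ at the abscissa of the center of $S$. By (2) and the mean value theorem,

$$|H(x)-T(x)|\le\eta:=C_\alpha h^\alpha/2\qquad\text{for }(x,y)\in S.$$

Let $W_S$ be the hull given by Lemma 2 for $\ell(x,y)=y-T(x)$. If instead $S$ misses the graph, let $W_S=S$ when $S$ lies above it and $W_S=\emptyset$ when $S$ lies below it.

Set $g=p_1$ on $W_S$ and $g=p_2$ on $S\setminus W_S$, where $p_i$ is the Taylor polynomial of $f_i$ at the center of $S$. This is an m-term, J-scale, resolution δ platelet approximation. By (2), $|f_i-p_i|\le\varepsilon:=C_\beta h^{\beta/2}$ on $S$.

*The error.* By construction and Lemma 2, a point of $S$ belongs to $W_S$ if $y-H(x)>\eta+\Lambda\delta$, and does not if $y-H(x)<-\eta$. So $g$ uses the polynomial of the correct surface outside the band

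$$E=\{(x,y)\in[0,1]^2:\ -\eta\le y-H(x)\le\eta+\Lambda\delta\}.$$

Using the other surface costs at most a further $D$. Hence, almost everywhere,

$$|f-g|\le\varepsilon+D\,I_E. \tag{6}$$

Lemma 1, the inequality $A\le\Lambda$, and (5) bound the area of $E$:

$$|E|\le C_\alpha h^\alpha+A\delta\le(C_\alpha+A)h.$$

Squaring and integrating (6) gives

$$\begin{aligned}\|f-g\|_2^2&\le\varepsilon^2+2\varepsilon D|E|+D^2|E|\\&\le C_\beta^2h^\beta+2DC_\beta(C_\alpha+A)h^{1+\beta/2}+D^2C_\alpha h^\alpha+AD^2\delta.\end{aligned}$$

Since $h\le1$ and $1+\beta/2\ge\beta$, each power of $h$ here is at most $h^{\min(\alpha,\beta)}$. By (5), this is at most $(104A)^2m^{-\min(\alpha,\beta)}$, which proves (3). ■

## B Proof of the Lower Bound

**Proof of Theorem 2** By scaling, assume $D=1$. Let $G$ be the even function of period 2 given on $[0,1]$ by

$$G(t)=\begin{cases}\frac18+2t^2,&0\le t\le\frac14,\\ t,&\frac14\le t\le\frac34,\\ \frac78-2(1-t)^2,&\frac34\le t\le1,\end{cases}$$

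and put $H(x)=G(qx-\frac13)$. Then $0\le H\le1$, $\max|H'|=q$, and $H'$ is Lipschitz with constant $4q^2$. So (2) holds and $A=q$. The graph of $H$ contains the $q/2$ segments

$$\sigma_i:\quad x=x_i(y):=\frac{y+2i+\frac13}{q},\qquad \tfrac14\le y\le\tfrac34,\qquad 0\le i<q/2.$$

Fix $0<r\le1/(4q)$, and call the horizontal interval of radius $r$ centered at $(x_i(y),y)$ a *probe*. The probes lie in $[0,1]^2$ and are pairwise disjoint. On each, $f$ equals 1 on the left half and 0 on the right half. Call a probe *uncut* if it lies in a single cell of the approximation. The integral of the squared error along an uncut probe is at least

$$\min_{c_0,c_1}\int_{-r}^r\left(I_{\{u<0\}}-c_0-c_1u\right)^2du=\frac r2-\frac{3r}8=\frac r8. \tag{7}$$

The finitely many heights at which cells have horizontal edges are ignored below.

*One terminal square.* Suppose the only terminal square is $[0,1]^2$, and take $r=1/(4q)$. At each height the cut, if there is one, meets at most one probe. At least $q/2-1\ge q/4$ probes are therefore uncut. By (7), the squared error is at least

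$$\frac12\cdot\frac q4\cdot\frac1{32q}=\frac1{256}.$$

This proves (a). It also proves (b) for such partitions, because $q\delta\le1/4$.

*Several terminal squares.* Take $r=\delta/9$ and fix $i$. Let $S$ be a terminal square that meets $\sigma_i$ over an interval $Y$ of heights, of length $b>0$. The claim is that the heights in $Y$ at which the probe on $\sigma_i$ is uncut have measure at least

$$(b-q\delta)/2. \tag{8}$$

This is trivial if $b<q\delta$, so assume $b\ge q\delta$.

One endpoint of $\sigma_i\cap S$ lies on a horizontal side of $S$. Indeed, if $S$ has side at most $1/4$, it lies between heights $1/4$ and $3/4$. Then $\sigma_i\cap S$ is a full chord of slope $q>1$, which cannot join the two vertical sides. If $S$ has side $1/2$, then $\sigma_i\cap S$ reaches $y=1/2$, because $\sigma_i$ does not meet $x=1/2$.

Let $y_0$ be the height of that endpoint. The side of $S$ is a power of two and is at least $q\delta$, so $y_0\in q\delta\mathbb Z$. Since $1/(q\delta)$ is an integer not divisible by 3, the number $x_i(y_0)$ is at distance $\delta/3=3r$ from $\delta\mathbb Z$.

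Suppose $S$ is cut along a nonhorizontal line $x=e(y)$. At height $y_0$ this line either passes through a vertex of $S$ or lies beyond a corner of $S$. In both cases the affine function $d=e-x_i$ satisfies $|d(y_0)|\ge3r$. As $y$ moves through $Y$ from $y_0$, the value of $d$ must change by at least $2r$ before entering $[-r,r]$, an interval of length $2r$. Hence $|d|>r$ on at least half of $Y$, and at those heights the probe misses the cut. If the cut is horizontal or absent, almost every probe misses it.

The probe lies within $S$ whenever $y$ is at least $qr$ from both ends of $Y$. The uncut heights thus have measure at least $b/2-2qr\ge(b-q\delta)/2$, which proves (8).

There are at most $m$ terminal squares, and their lengths $b$ sum to $1/2$. By (8), the uncut heights on each $\sigma_i$ have measure at least $(\frac12-mq\delta)/2\ge\frac18$. Applying (7) to all $q/2$ segments gives squared error at least

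$$\frac q2\cdot\frac18\cdot\frac{\delta}{72}=\frac{q\delta}{1152}.\qquad■$$
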